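# The Least Data Augmentation for Learning Group Equivariance through Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nordenfors and Flinth showed that data augmentation, combined with a penalty on the non-equivariant part of the weights, drives a neural network to exact equivariance. Their theorem augments with the entire group. We determine how far this can be reduced. It suffices to augment each sample with a *design* for the representation on the weights, and we prove matching lower bounds for non-linear networks, valid for every strength of the penalty. In the worst case, a model with $p$ weights needs $(1+o(1))p^2$ copies of each sample, and a deep tanh network on $n$ permuted coordinates needs $\Theta(n^4)$.

## I. Introduction

The label of a point cloud does not depend on the order in which its points are listed. A symmetry of this kind can be built into the layers of a network [3], [4], or taught to it through transformed copies of the data [5]. The second approach has an obvious cost, since a cloud of $n$ points has $n!$ orderings.

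Nordenfors, Ohlsson and Flinth [2] proved that the space $\mathcal E$ of equivariant weights is invariant under gradient flow on augmented data. Nordenfors and Flinth [1] then made $\mathcal E$ an exponential attractor by penalizing the squared distance to it. They average over the whole group, and remark that without augmentation an additional term pushes the weights off $\mathcal E$. This leaves open how much augmentation is needed to remove that term.

The closest earlier answers concern finite-dimensional linear spaces of functions. Klintebäck, Ortner and Silberman [6] show that polynomial least squares becomes exactly rotation invariant when the data are augmented with a quadrature rule, and they bound the size of such rules. Tahmasebi and Weber [7] show that exact symmetrization by averaging needs the whole group once the function space contains every irreducible representation. With Jegelka [8], they obtain an upper bound for weighted augmentation from Carathéodory's theorem. Distributions of small support that reproduce a group action exactly were studied earlier by Alon and Lovett [9]. These results do not settle the question for non-linear networks, whose functions typically span an infinite-dimensional space.

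In this paper we show that the answer is governed by the representation on the *weights*. Call a distribution on the group a design if it averages this representation exactly, and let $N_\star$ be the least size of a design.

1. The attractor theorem of [1] holds when each sample is augmented with a design (Theorem 1). This needs only a small change to the original proof.
2. For deep tanh networks and any dataset with distinct entries, *every* sample needs a design, even if the augmentation is tailored to the data (Theorem 2).
3. For any analytic architecture and almost every sufficiently large dataset, one under-augmented sample prevents convergence to any regular point of $\mathcal E$. For finite groups, changing the augmentations at each step does not restore exponential convergence (Theorem 3).
4. The largest value of $N_\star$ for $p$ weights is $(1+o(1))p^2$. For tanh networks on $n$ permuted coordinates it is $\Theta(n^4)$ (Theorem 4).

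A separate line of work settles for approximate symmetry or approximate stationarity, which can be much cheaper [7], [10]. Our subject is the exact conclusion of [1].

## II. Background

We use the framework of [1], [2]. Throughout, $G$ is a compact group, and representations are finite-dimensional and preserve inner products.

### A. Networks and their symmetries

A network $\Phi_A:V_0\to V_L$ alternates linear layers $A_i:V_i\to V_{i+1}$ with equivariant non-linearities. The group acts on $V_i$ through $\rho_i$, and on the weights through $\bar\rho(g)A_i=\rho_{i+1}(g)A_i\rho_i(g)^{-1}$. By [2],

$$\Phi_A(\rho_0(g)x)=\rho_L(g)\,\Phi_{\bar\rho(g)^{-1}A}(x).\tag{1}$$

The weights range over an affine space $\mathcal L$ of dimension $p$, and all gradients are taken within $\mathcal L$. We assume that $\bar\rho$ preserves $\mathcal L$, which implies the compatibility condition of [1].

The fixed points of $\bar\rho$ in $\mathcal L$ form the space $\mathcal E$. On $T\mathcal L$, the Haar average of $\bar\rho$ is the orthogonal projection $\Pi_{\mathcal E}$ onto $T\mathcal E$. We let $W$ be the orthogonal complement of $T\mathcal E$ in $T\mathcal L$, and write $A=X+Y$ with $X\in\mathcal E$ and $Y\in W$.

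**Definition 1.** For a probability measure $\nu$ on $G$, define an operator on $T\mathcal L$ by

$$M_\nu=\int_G\bar\rho(g)\,d\nu(g)-\Pi_{\mathcal E}.$$

We call $\nu$ a *design* if $M_\nu=0$. The least support size of a design is denoted by $N_\star$.

Both $M_\nu$ and $M_\nu^*$ take values in $W$. The atoms of a design may have unequal weights.

**Definition 2.** Let $G$ permute a set $\Omega$ of size $n$. A *permutation network* with $h\ge2$ hidden layers and $c_1,\dots,c_h$ channels is given by $u_0=x\in\mathbb R^\Omega$ and

$$z_i=B_iu_{i-1}+d_i,\qquad u_i=\tanh z_i\in(\mathbb R^{\Omega})^{c_i},\qquad \Phi(x)=z_{h+1}\in\mathbb R .$$

All matrices $B_i$ and biases $d_i$ are unrestricted. The group permutes $\Omega$ in each channel and acts trivially on the output.

Biases fit into the framework by adding a constant coordinate. For these networks, $T\mathcal L$ is a sum of copies of $\mathbb R$, $\mathbb R^\Omega$ and $\mathbb R^{\Omega\times\Omega}$, and the first two embed in the third. On matrix units, $\bar\rho(g)E_{\alpha\beta}=E_{g\alpha,g\beta}$. Hence $\nu$ is a design exactly when, for all $\alpha,\beta\in\Omega$ and $g\sim\nu$, the pair $(g\alpha,g\beta)$ is uniform on its orbit.

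### B. Training dynamics

Let $\ell$ be an invariant loss, and assume that $\ell$ and the non-linearities are $C^2$. For data $(x_j,y_j)_{j=1}^m$, put $R_j(A)=\ell(\Phi_A(x_j),y_j)$ and $R=\frac1m\sum_jR_j$.

An *augmentation scheme* assigns a probability measure $\mu_j$ on $G$ to each sample. By (1), the augmented risk is

$$R^\mu(A)=\frac1m\sum_{j=1}^m\int_GR_j(\bar\rho(g)^{-1}A)\,d\mu_j(g).$$

We study the gradient flow of $R^\mu(A)+\frac\gamma2\|Y\|^2$, which is

$$\dot A=-\nabla R^\mu(A)-\gamma Y.\tag{2}$$

In [1], every $\mu_j$ is the Haar measure. The following is a localized form of the estimate proved there.

**Definition 3.** A scheme *enforces equivariance* if the following holds for every bounded $U\subseteq\mathcal E$, every $r>0$ and all sufficiently large $\gamma$. Each solution of (2) with $\|Y(0)\|\le r$ satisfies $\|Y(t)\|\le e^{-\gamma t/2}\|Y(0)\|$ for as long as $X$ stays in $U$.

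### C. The drift away from $\mathcal E$

Differentiating $R^\mu$ at a fixed point of $\bar\rho$ gives the following extension of [1, Fact A].

**Fact A.** For $X\in\mathcal E$, we have $\nabla R^\mu(X)=\Pi_{\mathcal E}\nabla R(X)+b(X)$, where

$$b(X)=\frac1m\sum_{j=1}^mM_{\mu_j}\nabla R_j(X)\in W .$$

We call $b$ the *drift*. For each $\gamma$, the space $\mathcal E$ is invariant under (2) if and only if $b\equiv0$.

## III. On the Effects of Partial Augmentation

We first record that designs can replace the Haar measure. The proof is the Grönwall argument of [1].

**Theorem 1 (Designs suffice).** *If every $\mu_j$ is a design, the scheme enforces equivariance, and on $\mathcal E$ the flow (2) is the gradient flow of $R|_{\mathcal E}$. One may take $U=\mathcal E$ if, as in [1], the third derivative of $R^\mu$ is bounded and its Hessian on $\mathcal E$ is bounded below in the directions of $W$.*

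*Proof.* In both cases, there is a $K>0$ such that the Hessian of $R^\mu$ in the directions of $W$ is at least $-K$ whenever $X\in U$ and $\|Y\|\le2r$. Since $b\equiv0$, at such points

$$\langle\nabla R^\mu(X+Y),Y\rangle=\int_0^1\langle(R^\mu)''(X+sY)Y,Y\rangle\,ds\ge-K\|Y\|^2 .$$

For $\gamma\ge2K$, this gives $\frac{d}{dt}\|Y\|^2\le-\gamma\|Y\|^2$. Thus $\|Y\|$ never reaches $2r$, and it decays as required. The statement about the flow on $\mathcal E$ follows from Fact A. ∎

The converse is less clear. The gradients of one sample might stay in the kernel of $M_{\mu_j}$, or the errors of different samples might cancel. The next theorem excludes both possibilities, however the scheme was chosen.

**Theorem 2 (Every sample needs a design).** *Consider a permutation network, and a loss that is strictly convex in its first argument. Suppose that the $mn$ entries of $x_1,\dots,x_m$ are distinct. For any labels and any scheme, the following are equivalent.*

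1. *Every $\mu_j$ is a design.*
2. *The scheme enforces equivariance.*
3. *The space $\mathcal E$ is invariant under (2) for some $\gamma$.*

*Proof.* Statement 1 implies statement 2 by Theorem 1. Statement 2 with $Y(0)=0$ gives $b\equiv0$, which is statement 3. It remains to deduce statement 1 from $b\equiv0$.

By strict convexity, there is a $\theta$ such that $\lambda_j=\partial_1\ell(\theta,y_j)\ne0$ for all $j$. For real $s,t,\varepsilon$, define a point $X\in\mathcal E$ as follows.

- Each of $B_1,\dots,B_h$ copies the first channel to the first channel, and its other blocks vanish.
- The row $B_{h+1}$ computes $\varepsilon$ times the sum over the first channel.
- The biases are $d_{h-1}=s\mathbf 1$, $d_h=t\mathbf 1$ and $d_{h+1}=\theta$, and all others vanish.

Let $\xi_{j\alpha}$ be the result of applying $\tanh$ to $x_{j\alpha}$ exactly $h-2$ times, and put $v_{j\alpha}(s)=\tanh(\xi_{j\alpha}+s)$. The gradient of $R_j$ with respect to the block of $B_h$ joining the first channels is

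$$\varepsilon\,\partial_1\ell(\Phi_X(x_j),y_j)\sum_{\alpha,\beta}\tanh'(v_{j\alpha}(s)+t)\,v_{j\beta}(s)\,E_{\alpha\beta}.$$

The operators $M_{\mu_j}$ act blockwise. We take this block of the equation $b(X)=0$, divide by $\varepsilon$, and let $\varepsilon\to0$. For all $s$ and $t$, we obtain

$$\sum_{j,\alpha}\lambda_j\tanh'(v_{j\alpha}(s)+t)\sum_\beta v_{j\beta}(s)\,M_{\mu_j}E_{\alpha\beta}=0 .$$

Distinct real translates of $\tanh$ are linearly independent, because their meromorphic extensions have disjoint sets of poles. The same holds for $\tanh'$. For fixed $s$, the $mn$ numbers $v_{j\alpha}(s)$ are distinct. Independence in $t$ therefore yields

$$\sum_\beta\tanh(\xi_{j\beta}+s)\,M_{\mu_j}E_{\alpha\beta}=0\qquad\text{for all }j,\alpha,s.$$

Independence in $s$ now gives $M_{\mu_j}E_{\alpha\beta}=0$ for all $j,\alpha,\beta$. So every $\mu_j$ is a design. ∎

A trajectory could still leave $\mathcal E$ and return to it in the limit. We next exclude this, for general architectures, at all points where the weights are identifiable to first order. Let $J(X,x):T\mathcal L\to V_L$ be the derivative of $A\mapsto\Phi_A(x)$ at $X$.

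**Definition 4.** A point $X\in\mathcal E$ is *regular* if no non-zero $\Delta\in T\mathcal L$ satisfies $J(X,x)\Delta=0$ for all $x$.

Regularity is witnessed by a non-zero minor of the Jacobian at finitely many inputs. For analytic non-linearities, the regular points therefore form an open set that is either empty or of full measure in $\mathcal E$. Points of $\mathcal E$ have many equal weights, so non-emptiness needs a proof.

**Lemma 1.** *For a permutation network, almost every point of $\mathcal E$ is regular.*

*Proof.* We use a theorem of Ax [11]. If $\zeta_1,\dots,\zeta_s$ are complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb C(\zeta_1,\dots,\zeta_s,e^{\zeta_1},\dots,e^{\zeta_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.

It suffices to find one regular point. Set $c_0=1$, and let $\Theta_i$ be a real $c_i\times c_{i-1}$ matrix whose entries are linearly independent over $\mathbb Q$. Take zero biases, $B_i=\Theta_i\otimes I_\Omega$ for $i\le h$, and $B_{h+1}=\mathbf 1^\top$. This point lies in $\mathcal E$. In layer $i$, channel $c$ and position $\alpha$, the activation is $f_{ic}(x_\alpha)$, where $f_{01}(\tau)=\tau$ and

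$$f_{ic}=\tanh\zeta_{ic},\qquad\zeta_{ic}=\sum_{c'}(\Theta_i)_{cc'}f_{i-1,c'} .$$

We show by induction that the $f_{ic}$ are algebraically independent over $\mathbb C$. Suppose this holds through layer $i-1$. By the choice of the matrices $\Theta$, the $s=c_1+\dots+c_i$ functions $2\zeta$ of layers $1,\dots,i$ are linearly independent over $\mathbb Q$. They and their exponentials $e^{2\zeta}=(1+f)/(1-f)$ lie in the field generated by the $s+1$ functions $f$ of layers $0,\dots,i$. By Ax's theorem, these generators are algebraically independent.

Different positions $\alpha$ use different variables. Hence all entries of $u_0,\dots,u_h$ are algebraically independent functions of $x$.

Let $\delta$ denote differentiation in a direction of $T\mathcal L$. Then $\delta z_1=\delta B_1u_0+\delta d_1$ and, with entrywise products,

$$\delta z_{i+1}=\delta B_{i+1}u_i+\delta d_{i+1}+B_{i+1}\big((1-u_i^2)\odot\delta z_i\big).$$

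In particular, $\delta z_i$ is a polynomial in $u_0,\dots,u_{i-1}$. If $\delta z_{i+1}$ vanishes as a function of $x$, it vanishes as a polynomial. No column of $B_{i+1}$ is zero, so the terms quadratic in $u_i$ give $\delta z_i=0$. The remaining terms then give $\delta B_{i+1}=0$ and $\delta d_{i+1}=0$. Descending from $\delta\Phi=\delta z_{h+1}=0$ to $\delta z_1=0$ shows that the direction is zero. ∎

From now until the end of this section, we assume the following.

(i) The non-linearities are real analytic.

(ii) The loss is $\ell(y',y)=\frac12\|y'-y\|^2$.

(iii) The number of samples satisfies $m>k$, where $k=\dim\mathcal E$.

"Almost every dataset" refers to Lebesgue measure on $(V_0\times V_L)^m$. The next lemma is a dimension count in the spirit of Sontag [12].

**Lemma 2.** *Let $w_1,\dots,w_m\in W$ be not all zero. For almost every dataset, no regular $X$ satisfies both*

$$\Pi_{\mathcal E}\nabla R(X)=0\qquad\text{and}\qquad\sum_j\langle\nabla R_j(X),w_j\rangle=0.\tag{3}$$

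*Proof.* Renumber the samples so that $w_m\ne0$. With residuals $r_j=\Phi_X(x_j)-y_j$, we have $\nabla R_j(X)=J(X,x_j)^*r_j$. Define linear maps $F_j(X,x):V_L\to T\mathcal E\times\mathbb R$ by

$$F_j(X,x)r=\big(\Pi_{\mathcal E}J(X,x)^*r,\ \langle J(X,x)^*r,w_j\rangle\big).$$

Then (3) reads $\sum_jF_j(X,x_j)r_j=0$.

Let $X$ be regular. A vector $(\Delta,t)$ is orthogonal to the range of $F_j(X,x)$ for every $x$ exactly when $\Delta+tw_j=0$. This means that $\Delta=0$ and $tw_j=0$. As $x$ varies, these ranges thus span a space of dimension at least $k_j$, where $k_j=k$ for $j<m$ and $k_m=k+1$.

Let $U_j$ be the sum of the ranges of $F_i(X,x_i)$ for $i\le j$. Put $s_j=\dim U_j$ and $s_0=0$. Call $j$ *special* if $s_j=s_{j-1}<k_j$. There are at least $k+1-s_m$ special indices. This is trivial if $s_m=k+1$, and two cases remain.

- If $s_m<k$, at most $s_m$ steps increase the dimension and all others are special. Their number is at least $m-s_m\ge k+1-s_m$.
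- If $s_m=k$, either $s_{m-1}=k$ and $m$ is special, or $s_{m-1}<k\le m-1$ and some earlier index is special.

Fix the sequence $(s_j)$. Restrict $X$ to a compact box of regular points, and restrict the $x_j$ and $r_j$ to compact boxes. Countably many such choices cover all solutions. For each choice, the set $Q$ of solutions $(X,(x_j),(r_j))$ is described by finitely many analytic equations and inequalities, so it is definable in the o-minimal structure $\mathbb R_{\rm an}$.

We use two standard properties of definable sets [13], [14]. Their dimension is at most the dimension of a coordinate projection plus the largest dimension of a fiber. Also, a set of dimension $d$ is a finite union of $C^1$ manifolds of dimension at most $d$.

Choose the variables in the order $X,x_1,\dots,x_m,(r_j)$. For special $j$, the range of $F_j(X,x_j)$ must lie in $U_{j-1}$. This is an analytic condition on $x_j$, and it does not hold identically because $s_{j-1}<k_j$. It therefore costs at least one dimension. Finally, the residuals lie in a subspace of codimension $s_m$. Hence

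$$\begin{aligned}\dim Q&\le k+\big(m\dim V_0-(k+1-s_m)\big)+\big(m\dim V_L-s_m\big)\\&=m(\dim V_0+\dim V_L)-1 .\end{aligned}$$

The corresponding datasets $(x_j,\Phi_X(x_j)-r_j)_j$ form a smooth image of $Q$, which is a null set. ∎

We also want to cover training in which the augmentations change from step to step, as in the experiment of [1]. A *batch* is a non-empty finite multiset of pairs $(j,g)$, each standing for the sample $(\rho_0(g)x_j,\rho_L(g)y_j)$. With $R^{(t)}$ the mean loss over the batch of step $t$, consider

$$A_{t+1}=A_t-\eta_t\big(\nabla R^{(t)}(A_t)+\gamma_tY_t\big),\tag{4}$$

where $\eta_t>0$, $\sum_t\eta_t=\infty$ and $0\le\eta_t\gamma_t\le2$. The last condition is the stability range of the penalty step. The batches and parameters may be random or adaptively chosen.

**Theorem 3 (Lower bounds for convergence).** *Assume (i)–(iii).*

*(a) Fix a scheme in which at least one $\mu_j$ is not a design. For almost every dataset and every $\gamma\ge0$, no solution of (2) accumulates at a regular point as $t\to\infty$. If $G$ is finite, this holds simultaneously for all such schemes with rational weights. These may therefore be chosen after seeing the data.*

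*(b) Let $G$ be finite. For almost every dataset, the following holds for all runs of (4) whose batches contain fewer than $N_\star$ copies of each sample. If $A_t$ converges to a regular stationary point of $R|_{\mathcal E}$, then*

$$\sum_t\operatorname{dist}(A_t,\mathcal E)=\infty .$$

*In particular, the distance is not $O(t^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* (a) Accumulation points of a gradient flow are stationary. By Fact A, a stationary point $X\in\mathcal E$ of (2) satisfies $\Pi_{\mathcal E}\nabla R(X)=0$ and $b(X)=0$, whatever $\gamma$ is. Choose $v$ such that the vectors $w_j=M_{\mu_j}^*v$ are not all zero. Then $\langle b(X),v\rangle=0$ is the second equation of (3), and Lemma 2 applies. A finite group has only countably many schemes with rational weights, so their null sets can be united.

(b) There are finitely many admissible batches. For one of them, let $\lambda_j$ be the share of sample $j$, and let $\nu_j$ be the empirical distribution of its group elements. The drift of the batch is $\sum_j\lambda_jM_{\nu_j}\nabla R_j$, summed over the samples that occur. None of these $\nu_j$ is a design.

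Apply Lemma 2 with $w_j=\lambda_jM_{\nu_j}^*v$ for a suitable $v$, and $w_j=0$ for absent samples. For almost every dataset, every admissible batch then has non-zero drift at every regular stationary point of $R|_{\mathcal E}$.

If $A_t$ converges to such a point, continuity gives a $c>0$ with $\|\Pi_W\nabla R^{(t)}(A_t)\|\ge c$ for large $t$. The $W$-component of (4) yields

$$c\,\eta_t\le\|Y_{t+1}-(1-\eta_t\gamma_t)Y_t\|\le\|Y_{t+1}\|+\|Y_t\| .$$

Summing over $t$ proves the claim. ∎

*Remark 1.* We can describe where the flow ends up instead. Let $X^*$ be a regular local minimum of $R|_{\mathcal E}$ with positive definite Hessian. The stationary points of (2) solve

$$\Pi_{\mathcal E}\nabla R^\mu(A)=0,\qquad Y+\gamma^{-1}\Pi_W\nabla R^\mu(A)=0 .$$

The implicit function theorem at $\gamma^{-1}=0$ gives solutions $A_\gamma\to X^*$ with

$$Y_\gamma=-b(X^*)/\gamma+O(\gamma^{-2}).$$

For large $\gamma$, the regularized risk has positive definite Hessian at $A_\gamma$, so $A_\gamma$ attracts an open set of initializations. In the setting of Theorem 3(a), we have $b(X^*)\ne0$, and these trajectories stop at distance $\Theta(1/\gamma)$ from $\mathcal E$.

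The resulting *function* is not equivariant either. By regularity, $A\mapsto\Phi_A$ is injective on a small ball around $X^*$, and $\bar\rho$ preserves this ball. By (1), an equivariant $\Phi_A$ in the ball must have $A\in\mathcal E$.

If regular points exist, such minima occur for a non-empty open set of datasets. To see this, take a regular point, choose inputs for which the stacked Jacobian is injective on $T\mathcal E$, label them by the network, and perturb the data.

*Remark 2.* Assumption (iii) is sharp for scalar outputs. For $m\le k$, an open set of datasets can be interpolated near any regular point, and the drift vanishes at an interpolant. Theorem 3 makes no claim about non-regular limits or weights that diverge. Real weights fitted to the data can cancel the drift at one prescribed point, although in the setting of Theorem 2 only designs cancel it everywhere.

The obstructions in Theorems 2 and 3(a) use only that the gradient of the penalty vanishes on $\mathcal E$. They hold for every smooth penalty that is minimal there, but not for a non-smooth one such as $\gamma\|Y\|$.

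## IV. Counting Augmentations for Different Groups

Section III identifies $N_\star$ as the required number of copies of each sample. We now evaluate it. The following fact is a quantitative form of the Fourier argument in [7].

**Fact B.** Let $G$ be finite, and suppose that the complexification of $T\mathcal L$ contains every irreducible representation of $G$. If $\nu$ has $N$ atoms, then

$$\|M_\nu\|_{\rm op}^2\ge\frac1N-\frac1{|G|}.$$

In particular, $N_\star=|G|$.

Indeed, write $\hat\nu(\pi)=\sum_g\nu(g)\pi(g)$ for an irreducible $\pi$ of degree $d_\pi$. Cauchy–Schwarz, Plancherel's formula and $\sum_\pi d_\pi^2=|G|$ give

$$\frac{|G|}N-1\le|G|\sum_g\nu(g)^2-1=\sum_{\pi\ne1}d_\pi\|\hat\nu(\pi)\|_F^2\le|G|\,\|M_\nu\|_{\rm op}^2 .$$

The task is thus to fit all irreducible representations of a large group into few weights.

**Theorem 4 (The worst case).**

*(a) Every architecture with $p$ weights has $N_\star\le p^2+1$. As $p\to\infty$, there are finite groups acting on $\mathbb R^p$ for which the single neuron $x\mapsto\tanh\langle a,x\rangle$ has $N_\star\ge(1-o(1))p^2$.*

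*(b) Every permutation network on $n$ points has $N_\star\le n^4$, whatever its depth and channel numbers. As $n\to\infty$, there are groups for which all these networks have $N_\star\ge(1-o(1))n^4/256$.*

For the neuron in (a), every point of $\mathcal E$ is regular, so Theorem 3 applies without exceptional points. For the networks in (b), both Theorems 2 and 3 apply.

*Proof.* The projection $\Pi_{\mathcal E}$ lies in the convex hull of the compact set $\bar\rho(G)$ of $p\times p$ matrices. Carathéodory's theorem gives a design with at most $p^2+1$ atoms, as in [8]. For permutation networks, it suffices to average the $n^2\times n^2$ permutation matrices of the action on $\Omega\times\Omega$. These lie in an affine hyperplane, so $n^4$ atoms suffice.

Both lower bounds use the following groups. Let $K$ be a group of $q-1$ additive automorphisms of $\mathbb F_q$ that is transitive on the non-zero elements. Then $H=\mathbb F_q\rtimes K$ is doubly transitive on $\mathbb F_q$. Hence $\mathbb C^{\mathbb F_q}$ contains an irreducible representation of degree $q-1$, on which the translations act non-trivially. Since $(q-1)^2+|K|=|H|$, all other irreducible representations of $H$ come from the quotient $K$.

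*Lower bound in (b).* Take $K=\mathbb F_q^\times$, and let $H$ act on $\Omega_0=\mathbb F_q\sqcup K$, where the action on $K$ is multiplication through the quotient. By the previous paragraph, $\mathbb C^{\Omega_0}$ contains every irreducible representation of $H$.

Let $G=H\times H$ act on two disjoint copies of $\Omega_0$, one factor on each. The block of a weight matrix joining the two copies carries the outer tensor product $\mathbb C^{\Omega_0}\otimes\mathbb C^{\Omega_0}$. This contains every irreducible representation of $G$. By Fact B,

$$N_\star=q^2(q-1)^2,\qquad|\Omega|=4q-2 .$$

For general $n$, choose the largest prime $q$ with $4q-2\le n$ and add fixed points. The prime number theorem gives $q=(1-o(1))n/4$.

*Lower bound in (a).* To reach the constant $1$, we need a $K$ whose irreducible degrees have a small sum. We use the multiplicative groups of Dickson's near-fields [15, Sec. 7.6].

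Fix a prime $\kappa$, and let $q_0\equiv1\pmod\kappa$ be prime. Put $q=q_0^\kappa$, and let $\omega$ generate $\mathbb F_q^\times$. For $e$ modulo $q-1$, define

$$\phi_e(x)=\omega^ex^{q_0^e}.$$

This is well defined because $\kappa$ divides $q-1$ and $x^{q_0^\kappa}=x$. Since $e+fq_0^e\equiv e+f\pmod\kappa$, we have $\phi_e\phi_f=\phi_{e+fq_0^e}$. Also $\phi_e(1)=\omega^e$. So the $\phi_e$ form a group $K$ of the required kind.

The subgroup $C=\{\phi_e:\kappa\mid e\}$ is cyclic, normal and of index $\kappa$. Itô's theorem says that irreducible degrees divide the index of any abelian normal subgroup [16, Thm. 6.15]. The degrees of $K$ are therefore $1$ or $\kappa$.

For $c\in C$, we have $\phi_1c\phi_1^{-1}=c^{q_0}$. The commutator subgroup thus contains all $(q_0-1)$-th powers in $C$, and $K$ has at most $\kappa q_0$ characters of degree one. It has at most $q/\kappa^2$ irreducible characters of degree $\kappa$. The sum of all its irreducible degrees is therefore at most $\kappa q_0+q/\kappa$.

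Let $G=H$. Let $V_0$ be the direct sum of $\mathbb R^{\mathbb F_q}$ and all complex irreducible representations of $K$, regarded as real spaces. Then

$$\dim V_0\le(1+2/\kappa)q+2\kappa q_0 .\tag{5}$$

The weight space of the neuron is isomorphic to $V_0$, so Fact B gives $N_\star=q(q-1)$.

Given a large $p$, take the largest admissible $q_0$ for which the right side of (5) is at most $p$. Add trivial representations to reach dimension $p$. By the prime number theorem for arithmetic progressions, $q\sim p/(1+2/\kappa)$. Hence

$$N_\star/p^2\to(1+2/\kappa)^{-2}.$$

Since $\kappa$ can be arbitrarily large, the claim follows. ∎

*Remark 3.* In these examples, a careful choice of few augmentations gains little over random sampling. With $N$ independent uniform elements, $\mathbb E\|M_\nu v\|^2=\|v\|^2/N$ for each $v\in W$. By Fact B, every $\nu$ with $N\le N_\star/2$ atoms has a direction $v\ne0$ with $\|M_\nu v\|^2\ge\|v\|^2/(2N)$.

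Familiar groups can be much cheaper than the worst case.

*a) Translations.* If $G$ acts freely and transitively on $\Omega$, as the translations of a periodic image do, the only design is the uniform measure. Thus $N_\star=|G|=n$, and the full augmentation of [1] cannot be reduced.

*b) Sets.* Let $G=S_n$, so that $\mathcal E$ consists of Deep Sets networks [4]. A design must send each ordered pair of distinct points to every such pair, so $N_\star\ge n(n-1)$. Equality holds exactly when $S_n$ contains a sharply 2-transitive subset. This is classically equivalent to the existence of a projective plane of order $n$ [17]. For prime powers $n$, the $n(n-1)$ invertible affine maps of $\mathbb F_n$ therefore replace all $n!$ orderings, and no smaller family does.

*c) Rotations.* Let $G=\mathrm{SO}(3)$, with only scalar and vector features. Then $W$ contains only the irreducible representations of dimensions $3$ and $5$. Their characters average to $(3-3+0)/12=0$ and $(5+3-8)/12=0$ over the rotation group of a tetrahedron. By Theorem 1, these twelve rotations enforce equivariance to all of $\mathrm{SO}(3)$, at any depth and for any smooth equivariant non-linearities.

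## V. Conclusion

The Haar measure in the attractor theorem of [1] can be replaced by a design for the representation on the weights. Under the hypotheses of Theorems 2 and 3, it cannot be replaced by anything less, and a stronger penalty does not compensate. The required number of copies of each sample is at most quadratic in the number of weights, and this bound is attained with the asymptotically sharp constant.

Two questions remain open here. One is whether Theorem 3 extends to the cross-entropy loss with discrete labels, where the residuals can no longer be varied freely. The other is the order of $N_\star$ for sets whose size is not a prime power.
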